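# Convergence of Q-Learning for Reference Tracking by Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning can find the optimal tracking controller of an unknown linear system when the reference is previewed on a moving horizon. This is the main theorem of Köpf, Westermann, Flad and Hohmann. Their proof, like the shorter classical argument for value iteration, first obtains a limit by monotonicity and must then identify it as the optimum. This paper gives a proof with no identification step. We write the tracking problem as a minimum-norm problem with countably many linear constraints and orthonormalize the constraints. The optimal Q-function becomes a series of squares, the iterates of the learning algorithm are its partial sums, and convergence follows from Bessel's inequality. The theorem is obtained under its original hypotheses, in particular without detectability.

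*Keywords:* Adaptive Dynamic Programming, Optimal Tracking, Q-Learning, Value Iteration, Orthogonalization

## 1. Introduction

Q-learning computes optimal controllers from measured transitions, without a model of the plant. Köpf, Westermann, Flad and Hohmann [1] applied it to linear-quadratic tracking of arbitrary references by making the next reference values arguments of the Q-function. Their main result [1, Theorem 2] states that least-squares value iteration, started at zero, converges to the optimal Q-function and the optimal control law.

Two lines of earlier work bear on this result. The first uses monotonicity. The proof in [1], which extends arguments of Landelius [2] and Al-Tamimi et al. [3], bounds an increasing matrix sequence by means of comparison sequences and a stabilizing gain. A shorter route is to append the reference to the state, as in [4], and treat the result as a regulator problem. The iterates are then finite-horizon costs (cf. [5]), which increase to a solution of the Bellman equation. That equation may have several solutions, so the limit still has to be identified. Lee [6] does this through uniqueness under detectability. Without detectability one uses a verification or compactness argument, as in dynamic programming with nonnegative costs [7, Proposition 4]. This last route is the simplest earlier proof we know.

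The second line works with whole trajectories. Guo and Liang [8] express Riccati iterates in the closed form $V^\top(I+TT^\top)^{-1}V$ with a block Toeplitz matrix $T$. Massoudi, Opmeer and Reis [9] prove convergence of a continuous-time Riccati solver by interpreting its iterates as costs of projected control problems. In the dual problem of filtering, orthogonalization is the basis of the innovations approach [10]. These works are the closest to ours in method, and the finite sums below are a factored version of the closed form in [8].

Our idea is to apply Schmidt's method for linear equations in infinitely many unknowns [11] to the plant equations. It solves the problems of all horizons, including the infinite one, in a single calculation. Neither the theorem nor Schmidt's method is new. The contribution is the resulting proof, which consists of:

- one series whose partial sums are the finite-horizon Q-functions and whose sum is the infinite-horizon Q-function;
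- one induction showing that the learning algorithm produces these partial sums, also with the reduced parametrizations of [1].

No result of [1] and no result on Riccati equations is used.

Section 2 states the tracking problem and Section 3 derives the series. Section 4 recalls the algorithm and proves its convergence. Section 5 gives an example and a comparison with the earlier proofs, and Section 6 concludes.

## 2. Problem Definition

The setting is that of [1], with the current time labelled $0$. The plant is

$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$

where $(A,B)$ is controllable but not known to the learner. Reference values $r_0,\dots,r_N\in\mathbb R^n$ are given, and $r_t=0$ for $t>N$. The cost is

$$J=\sum_{t=0}^\infty\gamma^tc_t,\qquad c_t=\tfrac12(x_t-r_t)^\top Q(x_t-r_t)+\tfrac12u_t^\top Ru_t, \tag{2}$$

with $Q=Q^\top\succeq0$, $R=R^\top\succ0$ and $\gamma\in[0,1)$. These assumptions hold throughout.

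**Problem 1.** Given $x_0$ and $r_0,\dots,r_N$, find the first element $u_0^*$ of an input sequence that minimizes (2) subject to (1).

## 3. The Q-Function for Reference Tracking as a Series

We first treat $A$ and $B$ as known. Stack the data in a column vector

$$z=(x_0,u_0,r_0,\dots,r_N)\in\mathbb R^d,\qquad d=(N+2)n+m,$$

and write $c_0=c(z)=\frac12z^\top Gz$ with $G$ symmetric.

**Definition 1 (Q-function).** For $K\in\mathbb N_0\cup\{\infty\}$, let

$$\mathcal Q_K(z)=\inf_{u_1,u_2,\dots}\ \sum_{t=0}^K\gamma^tc_t\quad\text{subject to (1)}. \tag{3}$$

If the next input is $v$, the successor of $z$ is $z^+(v)=(Ax_0+Bu_0,v,r_1,\dots,r_N,0)$. Taking the infimum over $u_1$ last gives

$$\mathcal Q_{K+1}(z)=c(z)+\gamma\inf_v\mathcal Q_K\big(z^+(v)\big),\qquad K\in\mathbb N_0. \tag{4}$$

We need two elementary facts about a finite or countable orthonormal family $(q_j)$ in the space $\ell^2$ of square-summable real sequences.

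- **(i)** Every $y\in\ell^2$ satisfies $\sum_j\langle q_j,y\rangle^2\le\|y\|^2$ (Bessel's inequality).
- **(ii)** If $\sum_j\alpha_j^2<\infty$, then $y=\sum_j\alpha_jq_j$ converges in $\ell^2$, with $\langle q_j,y\rangle=\alpha_j$ and $\|y\|^2=\sum_j\alpha_j^2$.

**Theorem 1 (Series for the Q-function).** *There are vectors $b_1,b_2,\ldots\in\mathbb R^d$ with $\sum_j\|b_j\|^2<\infty$ such that, for every $K\in\mathbb N_0\cup\{\infty\}$, the infimum in (3) is attained and*

$$\mathcal Q_K(z)=\tfrac12z^\top H_Kz,\qquad H_K=G+\sum_{j=1}^{nK}b_jb_j^\top. \tag{5}$$

*In particular, $H_K\to H:=H_\infty$ as $K\to\infty$.*

*Proof.* For $\gamma=0$, take all $b_j=0$. For $\gamma>0$, put

$$\eta_t=\gamma^{t/2}Q^{1/2}(x_t-r_t),\qquad \nu_t=\gamma^{t/2}R^{1/2}u_t,\qquad y=(\eta_1,\nu_1,\eta_2,\nu_2,\dots),$$

so that $\gamma^tc_t=\frac12\|\eta_t\|^2+\frac12\|\nu_t\|^2$. Choosing $u_t$ is the same as choosing $\nu_t$. By (1), $\eta_t$ is then determined for $t\ge1$ by

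$$\eta_t-\sum_{s=1}^{t-1}\gamma^{(t-s)/2}Q^{1/2}A^{t-1-s}BR^{-1/2}\nu_s=\gamma^{t/2}Q^{1/2}\big(A^{t-1}(Ax_0+Bu_0)-r_t\big). \tag{6}$$

List the scalar equations in (6) in order of increasing $t$. Then

$$\mathcal Q_K(z)=c(z)+\tfrac12\inf\big\{\|y\|^2:\ y\in\ell^2\text{ solves the first }nK\text{ equations}\big\}, \tag{7}$$

since for finite $K$ the entries with $t>K$ are unconstrained and may be set to zero.

The $j$-th equation has the form $\langle a_j,y\rangle=\beta_j^\top z$, where $a_j$ and $\beta_j$ do not depend on $z$ and $a_j$ has finite support. The $a_j$ are linearly independent, because each equation contains a component of some $\eta_t$ that occurs in no other. Apply the Gram–Schmidt process to the $a_j$, and perform the same operations on the $\beta_j$. This yields equations

$$\langle q_j,y\rangle=b_j^\top z,\qquad j=1,2,\dots,$$

with orthonormal $q_j$. The operations are triangular and invertible, so the first $nK$ new equations are equivalent to the first $nK$ old ones.

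By (i), every $y$ admissible in (7) satisfies

$$\sum_{j=1}^{nK}(b_j^\top z)^2\le\|y\|^2. \tag{8}$$

An admissible $y$ exists even for $K=\infty$: steer $x_1$ to the origin in $n$ steps and apply zero input afterwards, so that $y$ has finite support. Hence the sum in (8) is finite. By (ii), $y=\sum_{j=1}^{nK}(b_j^\top z)q_j$ is admissible and gives equality in (8). This proves attainment and (5). Letting $z$ run through the standard basis of $\mathbb R^d$, with $K=\infty$, gives $\sum_j\|b_j\|^2<\infty$. ∎

**Note 1.** In [1], $H$ is defined as the limit of the finite-horizon matrices. Theorem 1 shows that this limit exists and that it represents the infinite-horizon optimum.

The algorithm of [1] saves weights by using zeros in these matrices. Partition a symmetric $d\times d$ matrix according to $z$ into blocks $h_{xx},h_{xu},h_{xr_0},\dots$. Let $\mathcal S$ be the set of such matrices with the following properties:

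- **(a)** $h_{r_0x}=-Q$, $h_{r_0r_0}=Q$, and all other blocks in the block row of $r_0$ vanish.
- **(b)** $h_{r_1r_t}=0$ for $t\ge2$.
- **(c)** If the $l$-th row of $Q$ is zero, so are the rows belonging to the $l$-th components of $r_0,\dots,r_N$.

**Lemma 1.** *$H_K\in\mathcal S$ for every $K\in\mathbb N_0\cup\{\infty\}$.*

*Proof.* This is read off from (3) in Appendix A. ∎

## 4. Tracking by Q-Learning

For a symmetric matrix $S$ with invertible block $h_{uu}$, define the gain

$$L(S)=-h_{uu}^{-1}\begin{bmatrix}h_{ux}&h_{ur_1}&\cdots&h_{ur_N}\end{bmatrix}.$$

**Corollary 1 (Optimal control).** *For every $K\in\mathbb N_0\cup\{\infty\}$, the gain $L(H_K)$ is defined, and $u_0=L(H_K)(x_0,r_1,\dots,r_N)$ is the unique minimizer of $\mathcal Q_K$ with respect to $u_0$. In particular, $L^*:=L(H)$ solves Problem 1.*

*Proof.* By (5), $h_{uu}\succeq R\succ0$, and by Lemma 1, $h_{ur_0}=0$. Setting the gradient in $u_0$ to zero gives the first claim. The second follows because $\mathcal Q_\infty(z)$ is the attained minimum of $J$ over $u_1,u_2,\dots$. ∎

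### 4.1. Parametrization of the Q-Function

Let $\phi(z)\in\mathbb R^p$ be a vector of quadratic forms whose span contains $\frac12z^\top Sz$ for every $S\in\mathcal S$. The full set of quadratic monomials qualifies. So do both reduced parametrizations in [1, Section 4.1], since they use only zeros and symmetries shared by all matrices in $\mathcal S$.

By Lemma 1, there are weights $w_K$ with $w_K^\top\phi=\mathcal Q_K$. The optimal weight is $w^*=w_\infty$.

### 4.2. Learning Algorithm

The learner holds samples $z_1,\dots,z_M\in\mathbb R^d$, their one-step costs and the measured next states. It can therefore form $z_k^+(v)$ without knowing $A$ or $B$. As in [1, Eq. (28)], the data are required to satisfy the excitation condition

$$\operatorname{rank}\Phi=p,\qquad \Phi=\begin{bmatrix}\phi(z_1)&\cdots&\phi(z_M)\end{bmatrix}^\top. \tag{9}$$

This also makes the weights $w_K$ unique.

The iteration starts from $w^{(0)}=0$ and $L^{(0)}=0$. At step $i$, let $v_k^{(i)}=L^{(i)}(x_1,r_2,\dots,r_N,0)$, formed from the next state and the references of sample $k$. The vector $\tau^{(i)}\in\mathbb R^M$ of targets has entries

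$$\tau_k^{(i)}=c(z_k)+\gamma\,{w^{(i)}}^\top\phi\big(z_k^+(v_k^{(i)})\big).$$

*Policy evaluation* minimizes the squared temporal difference error $\|\tau^{(i)}-\Phi w\|^2$, which gives

$$w^{(i+1)}=(\Phi^\top\Phi)^{-1}\Phi^\top\tau^{(i)}. \tag{10}$$

Let $H^{(i)}$ be the symmetric matrix with $\frac12z^\top H^{(i)}z={w^{(i)}}^\top\phi(z)$ for all $z$. *Policy improvement* sets

$$L^{(i+1)}=L\big(H^{(i+1)}\big). \tag{11}$$

These two steps are [1, Eqs. (25) and (30)].

### 4.3. Convergence Analysis

We can now prove the main theorem of [1], together with a formula for the iterates.

**Theorem 2.** *Let $Q=Q^\top\succeq0$, $R=R^\top\succ0$, let $(A,B)$ be controllable, and let (9) hold. Then the iteration (10)–(11) started at $w^{(0)}=0$ is well defined and satisfies*

$$H^{(i+1)}=G+\sum_{j=1}^{ni}b_jb_j^\top,\qquad i\ge0.$$

*Moreover, $H^{(i)}\to H$, $w^{(i)}\to w^*$ and $L^{(i)}\to L^*$ as $i\to\infty$.*

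*Proof.* We show by induction that $\tau_k^{(i)}=\mathcal Q_i(z_k)$ for all $k$. For $i=0$, both sides equal $c(z_k)$. If the claim holds for $i$, then $\tau^{(i)}=\Phi w_i$, so (10) gives $w^{(i+1)}=w_i$ and $H^{(i+1)}=H_i$. By Corollary 1, $L^{(i+1)}$ is defined and $v_k^{(i+1)}$ minimizes $v\mapsto\mathcal Q_i(z_k^+(v))$. Hence $\tau_k^{(i+1)}=\mathcal Q_{i+1}(z_k)$ by (4), which completes the induction.

Theorem 1 now gives the stated formula and $H^{(i)}\to H$. Thus $\tau^{(i)}\to\Phi w^*$, and (10) gives $w^{(i)}\to w^*$. Finally, $L(\cdot)$ is continuous at $H$ because $h_{uu}$ is invertible there, so $L^{(i)}\to L^*$. ∎

**Note 2.** The bound $\gamma<1$ was not used, and controllability served only to supply one input sequence of finite cost. For arbitrary $(A,B)$, the formula for $H^{(i+1)}$ remains valid. By (i) and (ii), the iterates then converge if and only if every $z$ admits a continuation of finite cost.

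## 5. Example and Discussion

### 5.1. A Scalar Example

Let $A=B=2$, $Q=R=1$, $\gamma=\frac14$ and $N=1$, and put $\sigma=x_0+u_0$. Equations (6) read

$$\eta_1=\sigma-\tfrac12r_1,\qquad \eta_t-\nu_1-\dots-\nu_{t-1}=\sigma\quad(t\ge2).$$

Orthonormalizing them gives

$$2\mathcal Q_\infty(z)=(x_0-r_0)^2+u_0^2+\big(\sigma-\tfrac12r_1\big)^2+\frac{\sigma^2}{2}+\frac{\sigma^2}{10}+\frac{\sigma^2}{65}+\cdots.$$

The first policy evaluation returns the first two terms, and each further evaluation adds one more. The coefficients of $x_0$ in $L^{(1)},\dots,L^{(5)}$ are $0,-\frac12,-\frac35,-\frac8{13},-\frac{21}{34}$.

### 5.2. Discussion

Every complete proof of Theorem 2 needs some form of the recursion (4) and the exactness of the least-squares step. The proofs differ in the remaining tasks, which Table 1 compares.

**Table 1.** How each proof handles the remaining tasks.

| Task | Proof in [1] | Classical monotone argument | This paper |
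|---|---|---|---|
| The Q-functions are quadratic | Backward induction with several families of auxiliary matrices | Induction by completing the square | Equality in (8) |
| The iterates converge | Comparison sequences, a stabilizing gain and a Kronecker-product estimate | Monotonicity, a finite-cost bound and convergence of monotone matrix sequences | (8) for one finite-cost input |
| The limit is the attained optimum | Inferred from the vanishing temporal difference error | Passage to the limit in (4) and telescoping along the greedy trajectory, or compactness | The same equality, with $K=\infty$ |

The saving over [1] concerns all three rows. The saving over the classical argument is that one calculation, at the price of writing down (6), replaces three separate arguments. In particular, no fixed-point equation and no closed-loop trajectory has to be examined.

The last row is a real issue under the hypotheses of Theorem 2. Following [7, Example 4], take $A=2$, $B=R=1$, $Q=0$ and $\gamma=\frac12$. Both $\frac12u_0^2$ and $\frac12u_0^2+\frac12(2x_0+u_0)^2$ have zero temporal difference error, but only the first is the optimal Q-function. A proof through the Bellman equation must therefore determine which solution has been reached. Here this question does not arise, because (5) evaluates the infinite-horizon minimum directly.

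## 6. Conclusion

Orthonormalizing the plant equations expands the reference-dependent Q-function in a series of squares. After the first step, each step of the algorithm of Köpf et al. adds the next $n$ terms of this series. Bessel's inequality, applied to one input that steers the state to the origin, shows that the series converges. Convergence of the weights and of the control law to their optimal values follows.

## Appendix A. Proof of Lemma 1

For $K=0$ we have $H_0=G\in\mathcal S$. Let $K\ge1$. Neither $c(z)$ nor $e_1=Ax_0+Bu_0-r_1$ depends on $u_1,u_2,\dots$, so

$$\mathcal Q_K(z)=c(z)+\tfrac\gamma2e_1^\top Qe_1+\inf_{u_1,u_2,\dots}\Big(\tfrac\gamma2u_1^\top Ru_1+\sum_{t=2}^K\gamma^tc_t\Big).$$

By Theorem 1, the last term is a difference of quadratic forms and hence a quadratic form. It depends only on $x_0,u_0,r_2,\dots,r_N$. Thus $r_0$ occurs only in $c(z)$, which gives (a), and $r_1$ occurs only in the middle term, which gives (b). If the $l$-th row of $Q$ is zero, then so is its $l$-th column. In that case no $c_t$ depends on the $l$-th component of any reference value, which gives (c). ∎
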